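# Pseudo equilibria of bounded discontinuous games and the coalitions that can share a closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo equilibrium, in the sense of Patriche, lies for each player separately in the closure of the set of profiles at which that player has no feasible improvement. We ask how much continuity its existence requires, and which players can be placed under a common closure. Suppose that the strategy sets are compact and convex, the graph closures of the constraints have convex values, and each payoff is bounded, quasi-concave in the own strategy and convex or concave in each other strategy. Then pseudo equilibria exist up to arbitrarily small gains, with no continuity of the payoffs. Exact ones exist if the payoffs are upper semicontinuous in the own strategy. For mixed extensions of finite-player games with compact metric action sets and bounded Borel payoffs, we determine all the families of coalitions whose closures always intersect, when each player is tested either against all deviations or against finitely many at a time.

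## 1. Introduction

J. Nash's theorem [11] was extended to continuous games by I. L. Glicksberg [6], and to abstract economies by G. Debreu [4] and by N. C. Yannelis and N. D. Prabhakar [20]. The examples of A. Wald [19] and of M. Sion and P. Wolfe [17] show that a bounded game may lack even approximate mixed equilibria. Existence theorems for discontinuous games were given by P. Reny [13]–[15], by A. McLennan, P. Monteiro and R. Tourky [10], by P. Barelli and I. Meneghel [1] and by W. He and N. C. Yannelis [7]. Near each non-equilibrium, they require profitable deviations which come from a fixed finite set or from a correspondence with closed graph.

Other authors relaxed the solution concept. L. Simon and W. Zame [16] allowed the payoffs to be redefined at discontinuities, and P. Bich and R. Laraki [3] introduced Reny solutions. J. Flesch, D. Vermeulen and A. Zseleva [5] obtained finitely additive solutions for all bounded games, evaluating the equilibrium by upper integrals and the deviations by lower integrals. M. A. Khan, A. P. Pedersen and M. B. Stinchcombe [9] obtained finitely additive equilibria as limits of equilibria of finite games.

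In [12], M. Patriche defined a pseudo equilibrium by the conditions
$$x_i^*\in\overline{B_i}(x^*),\qquad x^*\in\operatorname{cl}\{x:(A_i\cap P_i)(x)=\emptyset\}\qquad(i\in I).$$
The distinctive feature of this notion is that every player has a separate closure. Its existence theorem, Theorem 3 in [12], assumes among other things that $x_i\notin\overline{(A_i\cap P_i)}(x)$. In a mixed extension this fails whenever player $i$ can improve, since an improvement can be played with small probability.

In this paper we answer two questions which, to our knowledge, have not been considered.

*Does existence require continuity of the payoffs?* Suppose that the strategy sets are compact and convex, each $\overline{B_i}$ has convex values, and the payoffs are bounded, quasi-concave in the own strategy and convex or concave in each other strategy. Theorem 2 gives a pseudo equilibrium up to arbitrarily small gains, and an exact one under upper semicontinuity in the own strategy alone. The first statement covers, in countably additive mixed strategies, every finite-player game with compact metric action sets and bounded Borel payoffs.

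*Must the closures be separate?* We let each coalition of a given family be optimal at a common nearby profile. Some players, called leaders, are tested against all deviations, and the others against finitely many at a time. This includes the pseudo equilibria just described, limits of approximate equilibria and limits of finite approximations. Fix finitely many compact metric action sets, each with at least two points. Theorem 4 shows that the requirements can be met in mixed strategies for all bounded Borel payoffs if and only if no chain of overlapping coalitions links two leaders with infinite action sets. This yields a criterion for mixed Nash equilibrium with no regularity assumption on the deviations. Example 4 satisfies it, but not the conditions of [7], [14] or [15].

The partition of unity argument in Theorem 1 follows [20] and the approximation method of C. Ionescu Tulcea [8]. Projection onto polytopes is Schauder's device, which C. Barroso, O. Kalenda and P.-K. Lin [2] applied to maps continuous only in a finer topology. Part 1) of Corollary 1 can also be deduced from their Theorem 2.1, by using a selection of approximate best replies which is continuous in total variation. The reduction of one player to finitely many approximate best replies goes back to Wald [19] and S. Tijs [18], and our counterexample builds on Wald's largest integer game.

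Section 2 fixes the notation, and Section 3 contains a fixed point theorem. Pseudo equilibria are treated in Section 4 and coalitions in Section 5.

## 2. Preliminaries and notation

Let $I$ be a nonempty set of players. For each $i\in I$, let $X_i$ be a nonempty compact convex subset of a Hausdorff locally convex space $E_i$. We put $X=\prod_{i\in I}X_i$ and write $x=(x_i,x_{-i})$.

We denote by $\mathcal V$ the family of products $V=\prod_iV_i$, where $V_i$ is an open absolutely convex neighbourhood of $0$ in $E_i$ and $V_i=E_i$ for all but finitely many $i$. It is directed by reverse inclusion.

For $T:X\to2^{X_i}$, the correspondence $\overline T$ has as its graph the closure of the graph of $T$. Since $X_i$ is compact, $\overline T$ is upper semicontinuous with compact values. We write $T(U)=\bigcup_{x\in U\cap X}T(x)$.

We use two classical results. By Tychonoff's theorem, every continuous map $X\to X$ has a fixed point. By Debreu's theorem [4], a game with finitely many players, polytopes as strategy sets and continuous payoffs concave in the own strategy has a Nash equilibrium.

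**Definition 1.** A payoff $u_i:X\to\mathbb R$ is *admissible* if:

1) it is bounded;

2) it is quasi-concave in $x_i$;

3) for each $j\ne i$, it is convex or concave in $x_j$ when the other coordinates are fixed.

Let $I$ be finite, let $S_i$ be nonempty compact metric spaces and let $u_i:\prod_jS_j\to\mathbb R$ be bounded Borel functions. In the *mixed extension*, $X_i=\Delta(S_i)$ is the set of Borel probability measures with the weak\* topology, and $u_i(x)$ is the integral of $u_i$ against the product measure. These payoffs are affine in each coordinate, hence admissible.

**Definition 2.** Let $F\subset X_i$ be a nonempty finite set with barycentre $c$, and let $0<t<1$. The set $R(F,t)=(1-t)\operatorname{co}F+tc$ is called an *inner polytope*. We fix a norm on the linear span of $F$.

The following facts are standard.

**Lemma 1.** *Let $R=R(F,t)$ and $M>0$.*

1) *The convex functions and the concave functions $g:X_i\to[-M,M]$ have a common Lipschitz constant on $R$.*

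2) *If $g:X_i\to[-M,M]$ is concave, then $\max_Rg\ge\max_Fg-2Mt$.*

3) *If $V\in\mathcal V$, $X_i\subset F+\frac12V_i$ and $t(X_i-X_i)\subset\frac12V_i$, then there is a continuous $p_i:X_i\to R$ with $p_i(z)\in z+V_i$ for all $z$.*

*Proof.* 1) Some closed ball of radius $r>0$ about $c$, relative to the affine hull of $F$, lies in $\operatorname{co}F$. Hence so does the relative ball of radius $tr$ about each point of $R$. For distinct $a,b\in R$, put $b'=b+tr(b-a)/\|b-a\|\in\operatorname{co}F$. Then $b=(1-s)a+sb'$ with $s\le\|b-a\|/(tr)$. A convex $g$ therefore satisfies
$$g(b)-g(a)\le\frac{2M}{tr}\|b-a\|.$$
We exchange $a$ and $b$, and apply the result to $-g$ when $g$ is concave.

2) For $a\in F$ we have $g((1-t)a+tc)\ge(1-t)g(a)+tg(c)\ge g(a)-2Mt$.

3) Take a partition of unity $(\lambda_a)_{a\in F}$ on $X_i$ subordinate to the sets $a+\frac12V_i$. Put $q(z)=\sum_a\lambda_a(z)a$ and $p_i=(1-t)q+tc$. Both $q(z)-z$ and $p_i(z)-q(z)$ belong to $\frac12V_i$. ∎

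By compactness, the hypotheses of 3) hold once $F$ is suitably enlarged and $t$ is small. If $V_i=E_i$, they hold for a singleton $F$.

**Remark 1.** Let $u_i$ be admissible, and let $R_j\subset X_j$ be inner polytopes, all but finitely many of them singletons. Changing one coordinate at a time in Lemma 1, we find a constant $\Lambda$ such that
$$|u_i(z,y)-u_i(z,y')|\le\Lambda\sum_{j\ne i}\|y_j-y_j'\|\qquad(z\in X_i,\ y,y'\in R_{-i}),\tag{1}$$
where $R_{-i}=\prod_{j\ne i}R_j$. If $u_i$ is also concave in $x_i$, it is continuous on $\prod_jR_j$.

## 3. A fixed point theorem

In the next theorem, preferences are required to be regular only on a subset of $X$. This subset may be different for different players.

**Theorem 1.** *For each $i\in I$, let $N_i\subset X$ and let $B_i,P_i:X\to2^{X_i}$ satisfy:*

1) *$B_i$ has nonempty values and $\overline{B_i}$ has convex values;*

2) *$x_i\notin\operatorname{co}P_i(x)$ for each $x\in X$;*

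3) *for each $V\in\mathcal V$ there is a continuous $\pi_i:X\to X$, with $\pi_i(x)_i=x_i$ and $\pi_i(x)\in x+V$ for all $x$, whose range $Y_i$ has the following property: if $w\in Y_i$ and $(w+V)\cap N_i=\emptyset$, then some $z\in B_i(w+V)$ belongs to $P_i(w')$ for all $w'$ in a neighbourhood of $w$ in $Y_i$.*

*Then there exists $x^*\in X$ such that $x_i^*\in\overline{B_i}(x^*)$ and $x^*\in\operatorname{cl}N_i$ for each $i\in I$.*

*Proof.* Fix $V\in\mathcal V$. For each $i$ and $w\in Y_i$, choose $z_i(w)\in B_i(w+V)$ and an open neighbourhood $O_i(w)\subset w+V$ of $w$ in $Y_i$. If $w+V$ misses $N_i$, we choose them by 3), so that $z_i(w)\in P_i(w')$ for all $w'\in O_i(w)$. Otherwise the choice is arbitrary.

Finitely many sets $O_i(w^{ik})$ cover the compact set $Y_i$. Let $(\lambda_{ik})_k$ be a subordinate partition of unity, and define
$$f_i(x)=\sum_k\lambda_{ik}(\pi_i(x))\,z_i(w^{ik}).$$
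The continuous map $(f_i)_{i\in I}$ has a fixed point $x^V$.

Fix $i$, and call $k$ active if $\lambda_{ik}(\pi_i(x^V))>0$. For active $k$ we have $w^{ik}+V\subset x^V+3V$. Therefore
$$x_i^V\in\operatorname{co}B_i(x^V+3V).\tag{2}$$
We also have
$$(x^V+3V)\cap N_i\ne\emptyset.\tag{3}$$
Indeed, otherwise $z_i(w^{ik})\in P_i(\pi_i(x^V))$ for every active $k$. Then $\pi_i(x^V)_i=x_i^V\in\operatorname{co}P_i(\pi_i(x^V))$, contrary to 2).

Let a subnet of $(x^V)$ converge to $x^*$. By (3), $x^*\in\operatorname{cl}N_i$. Suppose that $x_i^*\notin\overline{B_i}(x^*)$. There are a continuous linear functional $\ell$ and a number $a<\ell(x_i^*)$ with $\ell<a$ on $\overline{B_i}(x^*)$. By upper semicontinuity, $\ell<a$ on $B_i(U)$ for some neighbourhood $U$ of $x^*$. By (2), $\ell(x_i^V)<a$ eventually along the subnet, which is a contradiction. ∎

## 4. Applications to pseudo equilibria

Consider an abstract economy $\Gamma=(X_i,A_i,B_i,u_i)_{i\in I}$, with constraints $A_i,B_i:X\to2^{X_i}$ and payoffs $u_i:X\to\mathbb R$. For $\varepsilon\ge0$, put
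$$P_i^\varepsilon(x)=\{z\in X_i:u_i(z,x_{-i})>u_i(x)+\varepsilon\},\qquad N_i^\varepsilon=\{x\in X:A_i(x)\cap P_i^\varepsilon(x)=\emptyset\}.$$
A *game* is the case $A_i=B_i\equiv X_i$.

**Definition 3.** Let $x_i^*\in\overline{B_i}(x^*)$ for all $i$. The point $x^*$ is a *pseudo equilibrium* [12] if $x^*\in\operatorname{cl}N_i^0$ for all $i$. It is a *weak pseudo equilibrium* if $x^*\in\operatorname{cl}N_i^\varepsilon$ for all $i$ and all $\varepsilon>0$.

In a game with continuous payoffs the sets $N_i^\varepsilon$ are closed, so both notions coincide with Nash equilibrium.

**Theorem 2.** *Let $\Gamma$ be an abstract economy such that, for each $i\in I$:*

1) *$u_i$ is admissible;*

2) *$A_i(x)\subset B_i(x)$ and $B_i(x)\neq\emptyset$ for each $x\in X$;*

3) *$\overline{B_i}$ has convex values.*

*Then there is a weak pseudo equilibrium $x^*$ which also satisfies $x^*\in\operatorname{cl}N_i^0$ for every $i$ whose payoff is upper semicontinuous in $x_i$. If all the payoffs have this property, $x^*$ is a pseudo equilibrium.*

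*Proof.* Fix $\varepsilon>0$. Put $N_i=N_i^0$ if $u_i$ is upper semicontinuous in $x_i$, and $N_i=N_i^\varepsilon$ otherwise. We apply Theorem 1 with $P_i=P_i^0$. Its first condition is assumed, and its second follows from quasi-concavity.

Let $V\in\mathcal V$. Choose inner polytopes $R_j$ and maps $p_j$ as in Lemma 1, with $R_j$ a singleton when $V_j=E_j$. Define
$$\pi_i(x)=\big(x_i,(p_j(x_j))_{j\ne i}\big).\tag{4}$$
Its range $Y_i$ lies in $X_i\times R_{-i}$. Let $w\in Y_i$ be such that $(w+V)\cap N_i=\emptyset$.

Suppose first that $u_i$ is upper semicontinuous in $x_i$. Since $w\notin N_i^0$, some $z\in A_i(w)$ satisfies $u_i(z,w_{-i})>u_i(w)$. By (1), $u_i$ is upper semicontinuous on $X_i\times R_{-i}$ and $u_i(z,\cdot)$ is continuous on $R_{-i}$. Hence $z\in P_i(w')$ for all $w'$ near $w$ in $Y_i$.

In the other case, use (1) to choose a neighbourhood $O\subset w+V$ of $w$ in $Y_i$ such that
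$$|u_i(z,w'_{-i})-u_i(z,w''_{-i})|\le\varepsilon/2\qquad(z\in X_i,\ w',w''\in O).$$
Choose $\hat w\in O$ with $u_i(\hat w)\ge\sup_Ou_i-\varepsilon/2$. Since $\hat w\notin N_i^\varepsilon$, there is $z\in A_i(\hat w)\subset B_i(w+V)$ with $u_i(z,\hat w_{-i})>u_i(\hat w)+\varepsilon$. For every $w'\in O$,
$$u_i(z,w'_{-i})>u_i(\hat w)+\varepsilon/2\ge u_i(w').$$
Thus condition 3) of Theorem 1 holds in both cases.

It follows that
$$Q_\varepsilon=\{x\in X:x_i\in\overline{B_i}(x)\text{ and }x\in\operatorname{cl}N_i\text{ for all }i\}$$
is nonempty. These sets are compact and decrease as $\varepsilon\downarrow0$. Any point of their intersection has the required properties. ∎

**Remark 2.** In contrast with Theorem 3 in [12], no semicontinuity is required of $A_i\cap P_i^0$, and the set where it is nonempty need not be closed. On the other hand, [12] allows preferences which do not come from payoffs.

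**Corollary 1.** *Consider the mixed extension of a game with finitely many players, compact metric action sets and bounded Borel payoffs.*

1) *It has a weak pseudo equilibrium.*

2) *If each payoff is upper semicontinuous in the own action, it has a pseudo equilibrium.*

3) *If each payoff takes finitely many values on pure profiles, it has a pseudo equilibrium.*

*Proof.* Part 1) follows from Theorem 2. In 2), Fatou's lemma shows that $s_i\mapsto u_i(s_i,x_{-i})$ is upper semicontinuous. Hence so is its integral as a function on $\Delta(S_i)$, and Theorem 2 applies.

For 3), fix $V\in\mathcal V$. Finitely supported measures are dense, so in Lemma 1 we can arrange that $R_j\subset\Delta(T_j)$ with $T_j\subset S_j$ finite. As $s_i$ varies, only finitely many different functions $u_i(s_i,\cdot)$ occur on $\prod_{j\ne i}T_j$. Choose a finite set $Z_i\subset S_i$ representing all of them.

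With $\pi_i$ as in (4), the payoffs $u_i\circ\pi_i$ are continuous on $\prod_j\Delta(Z_j)$ and affine in the own strategy. This game has a Nash equilibrium $x^V$. By the choice of $Z_i$, we have $\pi_i(x^V)\in N_i^0\cap(x^V+V)$ for each $i$. Any cluster point of $(x^V)$ is a pseudo equilibrium. ∎

Part 3) includes the game of Sion and Wolfe. The first example shows that the corollary cannot be obtained by applying the theorem of Kakutani, or that of Eilenberg and Montgomery, to the graph closures of the best replies.

**Example 1.** Let $S_1$ be the set of complex cube roots of unity, and let $S_2=S_3=[-1,1]$. Put $\chi(s)=e^{\mathrm i\pi/3}$ for $s\ge0$ and $\chi(s)=e^{-\mathrm i\pi/3}$ for $s<0$. Let
$$u_1(s)=-\operatorname{Re}\big(s_1^{-1}\chi(s_2)\chi(s_3)\big).$$
Against mixed strategies, the action $s_1$ earns $-\operatorname{Re}(s_1^{-1}\zeta)$, where $\zeta=\int\chi\,dx_2\int\chi\,dx_3$. Both factors have real part $1/2$, so $\zeta\ne0$ and the three actions never all tie.

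The choices $s_2,s_3\in\{-1/n,1/n\}$ make $\zeta$ equal to any prescribed element of $S_1$, and the other two elements are then best replies. The graph closure of the best reply correspondence therefore has, at $(\delta_0,\delta_0)$, the boundary of the triangle $\Delta(S_1)$ as its value.

**Example 2.** The hypothesis of part 2) cannot be replaced by the existence of best replies. Let $S_1=[0,1]\times\{0,1\}$ and $S_2=\{0,1\}$. Let $h$ be the indicator function of $[1/2,1]$, and put
$$u_1((s,b),a)=-(s-a)^2-|b-h(s)|,\qquad u_2((s,b),a)=|a-b|.$$
If $a=1$ has probability $q$, the only best reply of player 1 is $(q,h(q))$. At a point of $\operatorname{cl}N_1^0$, either $b=0$ surely and $q\le1/2$, or $b=1$ surely and $q\ge1/2$. Membership in the closed set $N_2^0$ requires $q=1$ in the first case and $q=0$ in the second. There is no pseudo equilibrium.

**Example 3.** Condition 3) of Definition 1 cannot be weakened to quasi-convexity or quasi-concavity. On $[0,1]^2$, with the same $h$, put
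$$u_1=x_1(2h(x_2)-1),\qquad u_2=x_2(1-2h(x_1)).$$
Each payoff is linear in the own strategy and monotone in the other. The sets $\bigcap_{\varepsilon>0}\operatorname{cl}N_i^\varepsilon$, for $i=1,2$, are
$$(\{0\}\times[0,\tfrac12])\cup(\{1\}\times[\tfrac12,1])\quad\text{and}\quad([0,\tfrac12]\times\{1\})\cup([\tfrac12,1]\times\{0\}).$$
They are disjoint.

## 5. The model of coalitional tests and the existence of common solutions

In this section $I$ is finite and $A_i=B_i\equiv X_i$. For a family $F=(F_i)_{i\in I}$ of nonempty finite sets $F_i\subset X_i$, put
$$N_i^{\varepsilon,F}=\{y\in X:u_i(z,y_{-i})\le u_i(y)+\varepsilon\text{ for all }z\in F_i\}.$$
This set contains $N_i^\varepsilon$.

**Definition 4.** A *test* is a pair $(L,C)$ with $L\subset C\subset I$ and $C\ne\emptyset$. A profile *passes* the test if, for all $\varepsilon>0$ and all $F$, it belongs to the closure of
$$N(L,C;\varepsilon,F)=\bigcap_{i\in L}N_i^\varepsilon\ \cap\bigcap_{i\in C\setminus L}N_i^{\varepsilon,F}.$$

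A Nash equilibrium passes every test. Weak pseudo equilibria are the profiles passing all the tests $(\{i\},\{i\})$. The test $(I,I)$ describes limits of $\varepsilon$-equilibria as $\varepsilon\to0$. The test $(\emptyset,I)$ expresses the kind of finite approximation used in [9] and [14].

**Definition 5.** Let $\mathcal T$ be a family of tests. A player is a *leader* if he belongs to $L$ for some $(L,C)\in\mathcal T$. Two players are *adjacent* if both belong to $C$ for some $(L,C)\in\mathcal T$. They are *linked* if they lie in the same connected component of the resulting graph on $I$.

**Theorem 3.** *Let $(X_i,u_i)_{i\in I}$ be a game and $\mathcal T$ a family of tests such that:*

1) *each $u_i$ is admissible and concave in $x_i$;*

2) *no two distinct leaders are linked.*

*Then some profile passes every test in $\mathcal T$.*

*Proof.* Let $|u_i|\le M$ for all $i$. Fix $\varepsilon>0$, $F$ and $V\in\mathcal V$. Choose finite sets $F_i'\supset F_i$ and $t\in(0,1)$ such that $2Mt\le\varepsilon/2$ and part 3) of Lemma 1 applies. We obtain inner polytopes $R_i=R(F_i',t)$ and maps $p_i:X_i\to R_i$.

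Let $j$ be a leader. By (1), the function $v_j(y)=\sup_{z\in X_j}u_j(z,y)$ is continuous on $R_{-j}$. The sets
$$\{y\in R_{-j}:u_j(z,y)>v_j(y)-\varepsilon/2\},\qquad z\in X_j,$$
form an open cover of $R_{-j}$. Hence there is a finite $Z_j\subset X_j$ with
$$\max_{z\in Z_j}u_j(z,y)\ge v_j(y)-\varepsilon/2\qquad(y\in R_{-j}).\tag{5}$$
Put $D_j=R(Z_j,t)$ for the leaders, and $D_i=R_i$ for the other players.

We define an auxiliary game on $D=\prod_iD_i$, in which different components see different profiles. For a connected component $K$ and $x\in D$, let
$$y^K(x)_j=\begin{cases}p_j(x_j)&\text{if }j\text{ is a leader and }j\notin K,\\ x_j&\text{otherwise.}\end{cases}$$
A player $i\in K$ receives $u_i(y^K(x))$. The map $y^K$ takes $D$ continuously into a product of inner polytopes, so this payoff is continuous by Remark 1. It is concave in $x_i$, because $y^K(z,x_{-i})=(z,y^K(x)_{-i})$ for $i\in K$. Let $x$ be a Nash equilibrium of the auxiliary game.

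Fix $K$ and put $y=y^K(x)\in x+V$. For each $i\in K$ we have
$$u_i(y)=\max_{z\in D_i}u_i(z,y_{-i}).$$
If $i$ is not a leader, part 2) of Lemma 1 gives $y\in N_i^{\varepsilon,F}$. If $i$ is a leader, all the other leaders lie outside $K$, and therefore $y_{-i}\in R_{-i}$. Lemma 1 and (5) then give
$$u_i(y)\ge\max_{z\in Z_i}u_i(z,y_{-i})-\varepsilon/2\ge v_i(y_{-i})-\varepsilon.$$
Thus $y\in N_i^\varepsilon$.

The coalition of each test lies in a single component. Consequently $x+V$ meets $N(L,C;\varepsilon,F)$ for every $(L,C)\in\mathcal T$.

Direct the triples $(\varepsilon,F,V)$ by decreasing $\varepsilon$ and $V$ and increasing $F$. The sets $N(L,C;\varepsilon,F)$ decrease along this direction. Hence any cluster point of the corresponding net of profiles $x$ passes all the tests. ∎

For mixed extensions there is a converse, valid on prescribed action sets.

**Theorem 4.** *Let $S_i$, $i\in I$, be compact metric spaces with at least two points each, and let $\mathcal T$ be a family of tests. The following are equivalent:*

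1) *for all bounded Borel payoffs on $\prod_iS_i$, some mixed profile passes every test in $\mathcal T$;*

2) *no two distinct leaders with infinite action sets are linked.*

*Proof.* Assume 2). If $S_j$ is finite, then $N_j^\varepsilon=N_j^{\varepsilon,F}$ whenever $F_j$ contains all the Dirac measures. Removing such players from the sets $L$, while keeping them in the sets $C$, does not change which profiles pass. Theorem 3 now gives 1).

Suppose that 2) fails. Label the distinct vertices of a path as $0,1,\dots,m$, where $m\ge1$ and $0,m$ are leaders with infinite action sets.

*Construction of the game.* For $0\le k\le m$, choose a continuous stake $b_k:S_k\to[0,1]$ taking both values $0$ and $1$. For $k\in\{0,m\}$, let $b_k=1$ on a neighbourhood of an accumulation point, and choose distinct points $s_k^1,s_k^2,\dots$ at which $b_k=1$. For these two players, define $r_k(s_k^n)=n$, and $r_k=0$ elsewhere. Put
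$$W=\{s:r_0(s_0)>r_m(s_m)\},\qquad\theta_k=1-\frac{k+1}{m+2}.$$
Thus $1>\theta_0>\dots>\theta_m>0$. The payoffs are
$$u_k(s)=b_k(s_k)\big(\mathbf 1_W(s)-\theta_k\big)\quad(k<m),\qquad u_m(s)=b_m(s_m)\big(\theta_m-\mathbf 1_W(s)\big).$$
Players outside the path receive $0$.

For a mixed profile $y$, let $\omega(y)$ be the probability of $W$, and let $\beta_k(y)=\int b_k\,dy_k$. The functions $\beta_k$ are continuous. Suppose that $x$ passes every test.

*The two ends stake fully.* For every $y$, as $n\to\infty$,
$$u_0(s_0^n,y_{-0})=y_m(r_m<n)-\theta_0\to1-\theta_0,$$
whereas $u_0(y)\le(1-\theta_0)\beta_0(y)$. Hence $\beta_0\ge1-\varepsilon/(1-\theta_0)$ on $\operatorname{cl}N_0^\varepsilon$. Since $0$ is a leader, $\beta_0(x)=1$. In the same way, $u_m(s_m^n,y_{-m})\to\theta_m$ and $u_m(y)\le\theta_m\beta_m(y)$ give $\beta_m(x)=1$.

*Full stakes propagate along the path.* Suppose that $k<m$ and $\beta_k(x)=1$. Let each of $F_k$ and $F_{k+1}$ contain a pure action with stake $0$ and a pure action with stake $1$. The players $k$ and $k+1$ occur in a common test, and $X$ is metrizable. Hence there are profiles
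$$y^n\to x,\qquad y^n\in N_k^{1/n,F}\cap N_{k+1}^{1/n,F}.$$
Passing to a subsequence, we may assume that $\omega(y^n)\to w$. Since
$$|u_k(y^n)-(\omega(y^n)-\theta_k)|\le1-\beta_k(y^n),$$
we have $u_k(y^n)\to w-\theta_k$. Stake $0$ earns $0$, so
$$w\ge\theta_k>\theta_{k+1}.\tag{6}$$

If $k+1<m$, the action of player $k+1$ is independent of $W$. His payoff tends to $\beta_{k+1}(x)(w-\theta_{k+1})$, while the payoff from stake $1$ tends to $w-\theta_{k+1}>0$. It follows that $\beta_{k+1}(x)=1$.

By induction we reach $k=m-1$. Since $\beta_m(x)=1$, relation (6) gives $u_m(y^n)\to\theta_m-w<0$. This contradicts $y^n\in N_m^{1/n,F}$, because stake $0$ earns $0$. Hence 1) fails. ∎

**Remark 3.** Take two players and $m=1$ in this construction. At every weak pseudo equilibrium both stakes equal $1$ almost surely, and every limit of nearby payoff vectors has sum $-1/3$. Each player can guarantee $0$. Hence no weak pseudo equilibrium of this game is the strategy profile of a Reny solution [3]. Nor is it the profile of a sharing rule solution [16] for the convexified graph closure of the payoffs. Thus weak pseudo equilibria can be disjoint from both of these solution sets. The example also shows the price of separate closures: they let both players expect to win the same contest.

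**Corollary 2.** *Under the hypotheses of Theorem 3, suppose that every profile which is not a Nash equilibrium fails some test in $\mathcal T$. Then there is a Nash equilibrium.*

*In particular, a finite-player game with compact metric action sets and bounded Borel payoffs has a mixed Nash equilibrium under the following condition. For each mixed non-equilibrium $x$, there are a player $i$, a number $\varepsilon>0$ and a neighbourhood $U$ of $x$ such that*
$$\sup_{z\in X_i}u_i(z,y_{-i})>u_i(y)+\varepsilon\qquad(y\in U).\tag{7}$$

*Proof.* The profile given by Theorem 3 fails no test, so it is a Nash equilibrium. For the second assertion, take $\mathcal T=\{(\{i\},\{i\}):i\in I\}$. ∎

The criterion is false for every family $\mathcal T$ with two linked leaders. Indeed, in the game constructed for Theorem 4 on infinite action sets, every profile fails a test, and so none is a Nash equilibrium.

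Our last example separates (7) from the conditions recalled in the introduction.

**Example 4.** Give $H=\{0,1,2,\dots\}$ the compact metrizable topology in which the positive integers are isolated and converge to $0$. Each of two players chooses $(n_i,b_i)\in H\times\{0,1,2\}$. With $j$ denoting the opponent of $i$, let
$$u_i=\begin{cases}1&\text{if }b_i=1\text{ and }n_i>n_j,\\-1&\text{if }b_i=1\text{ and }n_i\le n_j,\\2&\text{if }b_i=2\text{ and }b_j\ne0,\\0&\text{otherwise.}\end{cases}$$
For a mixed profile $x$, write $\gamma_i=x_i(b_i\ne0)$. The supremum of the payoffs available to player $i$ is $\max\{1,2\gamma_j\}$, while
$$u_i(x)\le x_i(b_i=1)+2\gamma_j\,x_i(b_i=2).$$
The supremum and this upper bound are continuous in $x$, so they coincide at a weak pseudo equilibrium. This forces first $\gamma_1=\gamma_2=1$, and then $b_1=b_2=2$ almost surely. Such profiles are Nash equilibria. Hence (7) holds at every non-equilibrium.

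Now let $y^n$ be the profile in which both players choose $(n,0)$. All these profiles have zero payoffs, $y^n\to y^0$, and $y^0$ is not an equilibrium. If $z^n\to z$ in $X_i$, then
$$\liminf_nz^n(b_i=1,\ n_i\le n)\ge z(b_i=1,\ n_i>0),$$
because each set $\{b_i=1,\ 1\le n_i\le k\}$ is open and closed. Therefore
$$\limsup_nu_i(z^n,y_j^n)\le z(b_i=1)-2z(b_i=1,\ n_i>0)=-u_i(z,y_j^0).$$
Consequently, on no neighbourhood of $y^0$ does a player have a correspondence with nonempty values and closed graph consisting of deviations with positive payoff. This rules out correspondence security [15], and also the continuous inclusion property [7] of the better reply correspondences.

Finally, each fixed deviation earns at most $0$ against $y_j^n$ for all large $n$. Hence the finite deviation property [14] fails at $y^0$ as well.
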